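\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}

\title{A short proof of the optimality of efficient score tests in Generalized Inverse Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudou and Ley used Le Cam's theory to show that their test for the index $p$ of a Generalized Inverse Gaussian (GIG) distribution is locally and asymptotically maximin. We give a short, self-contained proof of their theorem. The test statistic, evaluated at the true nuisance parameters, is the canonical statistic of a one-parameter exponential sub-family. Its two-sided rejection region is therefore an exact Neyman--Pearson region at every sample size, and the maximin bound follows by integrating one pointwise inequality. A single Taylor expansion gives the limit laws under the null and under local alternatives. Neither limit experiments nor Le Cam's lemmas are needed. The nuisance estimators need not be discretized, and an error of order $o_{\rm P}(n^{-1/4})$ suffices.
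\end{abstract}

{\it Keywords:} $C(\alpha)$ tests, Exponential families, GIG distributions, Maximin tests, Neyman--Pearson inequality

{\it AMS subject classifications}: Primary 62F05; Secondary 62F03

\section{Introduction.}

A positive random variable follows the \emph{generalized inverse Gaussian} (GIG) law with parameter $\vt=(p,a,b)'\in\Theta:=\R\times(0,\infty)^2$ if its density is
$$
f_\vt(x):=\frac{(a/b)^{p/2}}{2K_p(\sqrt{ab})}\,x^{p-1}e^{-(ax+b/x)/2},\qquad x>0,
$$
with $K_p$ the modified Bessel function of the third kind. These laws go back to Halphen~(1941) and Good~(1953), and their statistical theory is developed in J\o rgensen~(1982). Fixing $p$ singles out familiar sub-models, such as the inverse Gaussian (IG, $p=-1/2$) and the reciprocal inverse Gaussian (RIG, $p=1/2$). One is thus led to test $\mathcal H_0:p=p_0$ against $\mathcal H_1:p\neq p_0$ with $a$ and $b$ unspecified.

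Koudou and Ley~(2013a), KL in what follows, do so by inserting preliminary estimators of $a$ and $b$ into the standardized efficient score for $p$. Their main result, Theorem~3.1, gives the limit law of this statistic under the null and under local alternatives, and states that the test is locally and asymptotically maximin. Their proof passes through quadratic mean differentiability, uniform local asymptotic normality (ULAN), a discretization lemma of Kreiss~(1987), Le Cam's third lemma, and convergence to a Gaussian experiment whose maximin test is taken as known.

The statistic is of the $C(\alpha)$ type of Neyman~(1959), so general theory offers other routes. The textbook proof of a maximin bound extracts a subsequence along which the power of a competing test converges, represents the limit as the power of a test in a Gaussian model, and solves the Gaussian problem (Lehmann and Romano~2005, Sections~13.4--13.5). Closest to our approach are Choi \emph{et al.}~(1996), who use Neyman--Pearson arguments in the least favorable direction. They work from the asymptotic expansion of the likelihood ratio, and their two-sided result concerns asymptotically unbiased tests. For exponential families, Michel~(1979) proves the asymptotic efficiency of one-sided conditional tests.

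In the present paper, tests are compared \emph{before} any limit is taken. Along the least favorable line the likelihood ratio is exactly proportional to $e^{tQ}$, where $Q$ is the KL statistic at the true nuisance parameters. Two opposite points of this line, weighted by their normalizing constants, give a likelihood ratio proportional to $\cosh(tQ)$. This yields a finite-sample bound for all tests, biased or not. There is then no likelihood remainder to control, no limiting test to construct and no Gaussian problem to solve. For the limit laws, we center the score at the parameter that generates the data. The null and the alternatives become one calculation, and the shift appears without the third lemma.

The ingredients are classical, and our contribution is their arrangement. Least favorable directions are due to Stein~(1956). The two-point argument is the usual one for a normal mean and for two-sided tests in one-parameter exponential families (see Lehmann and Romano~2005, Section~4.2). Expanding the cumulant function and proving contiguity by a second moment are standard devices. The insensitivity of the efficient score to nuisance estimation is Neyman's idea, and the rate $n^{-1/4}$ is familiar in that context (see Chernozhukov \emph{et al.}~2018).

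Section~\ref{sec:ULAN} records the exact likelihood ratio and recovers the ULAN theorem of KL. Section~\ref{sec:test} states the finite-sample bound and the main theorem. Section~\ref{sec:IG} applies the theorem to moment estimators, and Section~\ref{sec:final} comments on the scope of the method. The proofs are in the Appendix.

\section{The exact likelihood ratio and the ULAN property of ${\rm GIG}(p,a,b)$ models.}\label{sec:ULAN}

Write $\Prob_\vt$ and $\E_\vt$ for probability and expectation when $X_1,\ldots,X_n$ are i.i.d.\ with density $f_\vt$. With $T(x):=(\log x,-x/2,-1/(2x))'$, we have
$$
f_\vt(x)=x^{-1}e^{\vt'T(x)-\kappa(\vt)},\qquad \kappa(\vt):=\log\int_0^\infty x^{-1}e^{\vt'T(x)}\,dx.
$$
On a compact subset of $\Theta$, each $\vt$-derivative of the integrand is dominated by a function $C(x^m+x^{-m})e^{-\varepsilon(x+1/x)}$ with $\varepsilon>0$. Hence $\kappa$ is infinitely differentiable, with gradient $\E_\vt T(X_1)$ and Hessian ${\rm Var}_\vt\,T(X_1)$. The central sequence and the Fisher information matrix of KL are therefore
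$$
\Delta_n(\vt):=\frac1{\sqrt n}\sum_{i=1}^n\bigl(T(X_i)-\nabla\kappa(\vt)\bigr),\qquad \Gamma(\vt):=\nabla^2\kappa(\vt).
$$
The matrix $\Gamma(\vt)$ is positive definite because the functions $1$, $\log x$, $x$ and $1/x$ are linearly independent.

Let $\vt$ and $\vt+n^{-1/2}\tau$ belong to the open convex set $\Theta$. Dividing the two joint densities gives
\begin{equation}\label{LR}
\frac{d\Prob_{\vt+n^{-1/2}\tau}}{d\Prob_\vt}=\frac{e^{\tau'\Delta_n(\vt)}}{M_n(\vt,\tau)},\qquad M_n(\vt,\tau)=\E_\vt\,e^{\tau'\Delta_n(\vt)},
\end{equation}
where, by Taylor's formula,
\begin{equation}\label{M}
\log M_n(\vt,\tau)=n\bigl\{\kappa(\vt+n^{-1/2}\tau)-\kappa(\vt)\bigr\}-\sqrt n\,\tau'\nabla\kappa(\vt)=\tfrac12\tau'\Gamma(\vt^*)\tau
\end{equation}
for some $\vt^*$ on the segment joining the two points. In particular, $M_n\geq1$.

Parts~(i) and~(ii) of the next result are the ULAN property, Theorem~2.1 of KL. In asymptotic statements, $n$ is always taken large enough for the perturbed parameters to lie in $\Theta$.

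\begin{theor}\label{ULAN}
Let $\vt_n\to\vt\in\Theta$ and let $\tau_n$ be a bounded sequence in $\R^3$. Then
\begin{itemize}
\item[(i)] $\log(d\Prob_{\vt_n+n^{-1/2}\tau_n}/d\Prob_{\vt_n})=\tau_n'\Delta_n(\vt_n)-\frac12\tau_n'\Gamma(\vt)\tau_n+o(1)$, with a non-random remainder;
\item[(ii)] $\Delta_n(\vt_n)\stackrel{\mathcal L}{\to}\mathcal N_3(0,\Gamma(\vt))$ under $\Prob_{\vt_n}$;
\item[(iii)] for events $B_n$ determined by $X_1,\ldots,X_n$, $\Prob_\vt(B_n)\to0$ implies $\Prob_{\vt+n^{-1/2}\tau_n}(B_n)\to0$.
\end{itemize}
\end{theor}

The proof uses the continuity theorem for moment generating functions (Curtiss~1942, combined with the Cram\'er--Wold device): \emph{if random vectors $Y_n$ satisfy $\E e^{s'Y_n}\to e^{s'\Sigma s/2}$ for every $s$, then $Y_n\stackrel{\mathcal L}{\to}\mathcal N(0,\Sigma)$.} Apart from elementary facts on convergence in law, such as Slutsky's lemma, this is the only result that the Appendix takes for granted.

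\section{Optimality of the efficient testing procedures.}\label{sec:test}

Partition $\Gamma$ according to $p$ and $\nu=(a,b)'$, and define the continuous functions of $\vt$
$$
u:=\begin{pmatrix}1\\-\Gamma_{\nu\nu}^{-1}\Gamma_{\nu p}\end{pmatrix},\qquad
\sigma:=\bigl(\Gamma_{pp}-\Gamma_{p\nu}\Gamma_{\nu\nu}^{-1}\Gamma_{\nu p}\bigr)^{1/2}.
$$
Block multiplication gives
\begin{equation}\label{orth}
u'\Gamma=(\sigma^2,0,0),\qquad u'\Gamma u=\sigma^2>0.
\end{equation}
In the notation of KL, $u'\Delta_n$ is $\Delta_p^{(n)eff}$ and $\sigma^2$ is $\Gamma^{eff}_{p,p}$. Their statistic $Q^{(n)eff}_{p_0}(a,b)$ is thus
$$
Q_n(\vt):=\frac{u(\vt)'\Delta_n(\vt)}{\sigma(\vt)},\qquad\vt=(p_0,a,b)'.
$$
A test $\psi$ is a measurable function of the sample with values in $[0,1]$. Once a null point $\vt$ is fixed, we write $u=u(\vt)$ and $\sigma=\sigma(\vt)$, and denote the local power of $\psi$ by
$$
\pi_n(\psi,\tau):=\E_{\vt+n^{-1/2}\tau}\,\psi .
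$$

\vspace{3mm}
\noindent\underline{Step 1: the statistic at the true values of $a$ and $b$}\vspace{3mm}

\noindent No test can beat a two-sided score test at two opposite points of the corresponding line, unless it rejects more often at the midpoint. The next result makes this quantitative, with $x_+:=\max(x,0)$.

\begin{Prop}\label{bound}
Let $n\geq1$ and $k\geq0$, and let $v\in\R^3$ satisfy $\vt\pm n^{-1/2}v\in\Theta$. Put $\chi_n:={\bf 1}\{|v'\Delta_n(\vt)|>k\}$. For any test $\psi$, the difference $D(\tau):=\pi_n(\psi,\tau)-\pi_n(\chi_n,\tau)$ satisfies
$$
\min\{D(v),D(-v)\}\leq\cosh(k)\,D(0)_+ .
$$
\end{Prop}

We shall take $v$ proportional to $u$, so that $\chi_n$ rejects for large $|Q_n(\vt)|$.

\vspace{5mm}
\noindent\underline{Step 2: the statistic at estimated values of $a$ and $b$}\vspace{3mm}

\noindent Let $\hat a_n$ and $\hat b_n$ be positive estimators and put $\hat\vt_n:=(p_0,\hat a_n,\hat b_n)'$. Assumption~A of KL requires them to be root-$n$ consistent and locally asymptotically discrete. It implies the following condition, which is all we need.\vspace{3mm}

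{\sc Assumption B}. \emph{For each null point $\vt=(p_0,a,b)'$, we have $\hat\vt_n-\vt=o_{\rm P}(n^{-1/4})$ under $\Prob_\vt$.}\vspace{3mm}

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $z:=\Phi^{-1}(1-\alpha/2)$. The KL test is
$$
\phi_n:={\bf 1}\{|Q_n(\hat\vt_n)|>z\}.
$$
Its power will be expressed through $\beta(t):=\Phi(t-z)+\Phi(-t-z)$. This function is even, satisfies $\beta(0)=\alpha$, and increases on $[0,\infty)$ because $|t-z|<t+z$ for $t>0$.

A maximin test maximizes the smallest power over the alternative among tests of the given level. As usual, the local and asymptotic version refers, at each null point $\vt$, to the alternatives $\vt+n^{-1/2}\tau$ with $|\tau_1|\geq\delta$ and $\|\tau\|\leq R$, for every $\delta>0$ and all large $R$. Part~(iii) below spells out this property for a class of sets that includes these.

\begin{theor}\label{behav}
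Fix $p_0\in\R$ and let Assumption~B hold. For every $\vt=(p_0,a,b)'\in\Theta$:
\begin{itemize}
\item[(i)] $Q_n(\hat\vt_n)\stackrel{\mathcal L}{\to}\mathcal N(0,1)$ under $\Prob_\vt$.
\item[(ii)] For every bounded sequence $\tau_n=(\tau_{n1},\tau_{n2},\tau_{n3})'$,
$$
Q_n(\hat\vt_n)-\sigma\tau_{n1}\stackrel{\mathcal L}{\to}\mathcal N(0,1)\quad\mbox{under }\Prob_{\vt+n^{-1/2}\tau_n}.
$$
In particular, $Q_n(\hat\vt_n)\stackrel{\mathcal L}{\to}\mathcal N(\sigma\tau_1,1)$ if $\tau_{n1}\to\tau_1$.
\item[(iii)] The test $\phi_n$ satisfies $\E_\vt\phi_n\to\alpha$ and is locally and asymptotically maximin. More precisely, let $\delta>0$ and let $A$ be any bounded subset of $\{\tau:|\tau_1|\geq\delta\}$ that contains the two points $\pm\delta u$. Then every sequence of tests $\psi_n$ with $\limsup_n\E_\vt\psi_n\leq\alpha$ satisfies
\begin{equation}\label{maximin}
\limsup_{n\to\infty}\,\inf_{\tau\in A}\pi_n(\psi_n,\tau)\;\leq\;\beta(\sigma\delta)\;=\;\lim_{n\to\infty}\,\inf_{\tau\in A}\pi_n(\phi_n,\tau).
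\end{equation}
\end{itemize}
\end{theor}

This contains Theorem~3.1 of KL, whose Part~(ii) is the case $\tau_{n2}=\tau_{n3}=0$. The competitors in~(iii) are constrained at the single point $\vt$, so they include all tests of asymptotic level $\alpha$ on $\mathcal H_0$, whether pointwise or uniformly.

The maximin property is sometimes stated for limiting power functions on the whole unbounded set $\{|\tau_1|\geq\delta\}$. That version follows too: $\inf_{|\tau_1|\geq\delta}\liminf_n\pi_n(\psi_n,\tau)$ is at most $\beta(\sigma\delta)$ by~(\ref{maximin}) with $A=\{\pm\delta u\}$, and $\phi_n$ attains this value by~(ii).

\section{Moment estimators and tests for (R)IG distributions.}\label{sec:IG}

Since Assumption~B involves no discreteness, Theorem~\ref{behav} applies to moment estimators exactly as they are computed. Integrating the derivative of $xg(x)f_\vt(x)$ over $(0,\infty)$ gives
$$
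\E_\vt\bigl[(aX_1-b/X_1-2p)g(X_1)\bigr]=2\,\E_\vt\bigl[X_1g'(X_1)\bigr]
$$
for $g(x)=1$, $x$ and $-1/x$; this is the Stein identity of Koudou and Ley~(2013b). Eliminating $p$ from the three equations yields
$$
(a,b)'=2V^{-1}\bigl(\E_\vt X_1,\E_\vt X_1^{-1}\bigr)',
$$
where $V$ is the positive definite covariance matrix of $(X_1,-1/X_1)'$. The empirical version of this formula is a matrix form of the estimators of Fitzgerald~(2000) used by KL; we set them to $(1,1)'$ when they are undefined or not positive. Near the true moments they are smooth functions of the sample means of $X_i^{\pm1}$ and $X_i^{\pm2}$, which have finite variances. They are therefore root-$n$ consistent for every $p_0$.

For $p_0=-1/2$, the same reasoning applies to the simpler estimators obtained from $\E_\vt X_1=\sqrt{b/a}$ and $\E_\vt X_1^{-1}=\sqrt{a/b}+1/b$. This covers the IG test of KL and, on replacing each $X_i$ by $1/X_i$, their RIG test.

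\section{Final comments.}\label{sec:final}

The proofs use only that the model is a canonical exponential family with positive definite information on an open convex set. They apply equally to tests about $a$ or about $b$. They also cover the KL test for known $a$ and $b$: take the one-parameter family indexed by $p$, with $T(x)=\log x$, $u=1$, $\sigma^2=\Gamma_{pp}$ and $\hat\vt_n=p_0$. On the other hand, the identity~(\ref{LR}) is special to exponential families, so the shortcut is not available in models such as the Student family treated by Ley and Neven~(2013).

\appendix

\section{Appendix.}

\noindent{\sc Proof of Theorem~\ref{ULAN}.} By~(\ref{M}) and the continuity of $\Gamma$,
$$
\log M_n(\vt_n,\tau_n)=\tfrac12\tau_n'\Gamma(\vt)\tau_n+o(1).
$$
Together with~(\ref{LR}), this is~(i). For a constant sequence $\tau_n=s$, it says that $\E_{\vt_n}e^{s'\Delta_n(\vt_n)}\to e^{s'\Gamma(\vt)s/2}$, which gives~(ii). Finally, (\ref{LR}), $M_n\geq1$ and the Cauchy--Schwarz inequality give
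$$
\Prob_{\vt+n^{-1/2}\tau_n}(B_n)\leq\E_\vt\bigl[{\bf 1}_{B_n}e^{\tau_n'\Delta_n(\vt)}\bigr]\leq\bigl\{\Prob_\vt(B_n)\,M_n(\vt,2\tau_n)\bigr\}^{1/2}.
$$
Since $M_n(\vt,2\tau_n)=O(1)$ by~(\ref{M}), Part~(iii) follows. \cqfd\vspace{6mm}

\noindent{\sc Proof of Proposition~\ref{bound}.} We have $\psi-\chi_n\leq0$ where $|v'\Delta_n(\vt)|>k$, and $\psi-\chi_n\geq0$ elsewhere. Hence, at every sample point,
$$
(\psi-\chi_n)\bigl(e^{v'\Delta_n(\vt)}+e^{-v'\Delta_n(\vt)}\bigr)\leq2\cosh(k)\,(\psi-\chi_n).
$$
Taking expectations under $\Prob_\vt$ and using~(\ref{LR}), we obtain
$$
M_n(\vt,v)D(v)+M_n(\vt,-v)D(-v)\leq2\cosh(k)\,D(0).
$$
If $m:=\min\{D(v),D(-v)\}\leq0$, there is nothing to prove. Otherwise the left side is at least $2m$, because $M_n\geq1$. \cqfd\vspace{6mm}

\noindent{\sc Proof of Theorem~\ref{behav}.} Part~(i) is the case $\tau_n=0$ of Part~(ii). For~(ii), put $\vt_n:=\vt+n^{-1/2}\tau_n$ and $d_n:=\vt_n-\hat\vt_n$. The first coordinate of $\sqrt n\,d_n$ is exactly $\tau_{n1}$. By Assumption~B, $d_n=o_{\rm P}(n^{-1/4})$ under $\Prob_\vt$. By Theorem~\ref{ULAN}(iii), the same holds under $\Prob_{\vt_n}$, under which we now work.

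With probability tending to one, $\hat\vt_n$ and $\vt_n$ lie in a fixed closed ball around $\vt$ contained in $\Theta$, on which the third derivatives of $\kappa$ are bounded. Expanding $\nabla\kappa$ about $\hat\vt_n$ gives
$$
\Delta_n(\hat\vt_n)-\Delta_n(\vt_n)=\sqrt n\bigl\{\nabla\kappa(\vt_n)-\nabla\kappa(\hat\vt_n)\bigr\}=\Gamma(\hat\vt_n)\sqrt n\,d_n+O_{\rm P}(\sqrt n\,\|d_n\|^2),
$$
and the remainder is $o_{\rm P}(1)$. Multiply by $u(\hat\vt_n)'/\sigma(\hat\vt_n)$ and use~(\ref{orth}) at the point $\hat\vt_n$ to get
$$
Q_n(\hat\vt_n)=\frac{u(\hat\vt_n)'\Delta_n(\vt_n)}{\sigma(\hat\vt_n)}+\sigma(\hat\vt_n)\,\tau_{n1}+o_{\rm P}(1).
$$
Here $u(\hat\vt_n)\to u$ and $\sigma(\hat\vt_n)\to\sigma$ in probability. By Theorem~\ref{ULAN}(ii) and Slutsky's lemma, the first term converges in law to a centered normal variable with variance $u'\Gamma(\vt)u/\sigma^2=1$. This proves~(ii).

We turn to~(iii). Convergence of distribution functions to the continuous limit $\Phi$ is uniform, so~(ii) gives $\pi_n(\phi_n,\tau_n)-\beta(\sigma\tau_{n1})\to0$ for every bounded sequence $\tau_n$. Equivalently,
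\begin{equation}\label{power}
\pi_n(\phi_n,\tau)\to\beta(\sigma\tau_1)\quad\mbox{uniformly on bounded sets of }\tau.
\end{equation}
Taking $\tau=0$ gives the asymptotic level. Since the minimum of $|\tau_1|$ over $A$ is $\delta$, we also obtain the equality in~(\ref{maximin}).

So far, Assumption~B has been used only at the point $\vt$, where the constant choice $\hat\vt_n\equiv\vt$ satisfies it. Hence~(\ref{power}) also holds for $\chi_n:={\bf 1}\{|Q_n(\vt)|>z\}$. This is the test of Proposition~\ref{bound} with $v=\delta u$ and $k=\sigma\delta z$. As $\pm\delta u\in A$, that proposition gives
$$
\inf_{\tau\in A}\pi_n(\psi_n,\tau)\leq\max_\pm\pi_n(\chi_n,\pm\delta u)+\cosh(\sigma\delta z)\bigl(\E_\vt\psi_n-\E_\vt\chi_n\bigr)_+ .
$$
The first term on the right tends to $\beta(\sigma\delta)$. The second tends to zero, because $\E_\vt\chi_n\to\alpha$ and $\limsup_n\E_\vt\psi_n\leq\alpha$. This proves~(\ref{maximin}). \cqfd\vspace{1cm}

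\noindent{\bf References}
\begin{enumerate}

\item[] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}~{\bf 21}, C1--C68.

\item[] Choi, S., Hall, W. J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.}~{\bf 24}, 841--861.

\item[] Curtiss, J. H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}~{\bf 13}, 430--433.

\item[] Fitzgerald, D. L. (2000). Statistical aspects of Tricomi's function and modified Bessel functions of the second kind. \emph{Stoch. Environ. Res. Risk Assess.}~{\bf 14}, 139--158.

\item[] Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika}~{\bf 40}, 237--264.

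\item[] Halphen, E. (1941). Sur un nouveau type de courbe de fr\'equence. \emph{C. R. Acad. Sci. Paris}~{\bf 213}, 633--635.

\item[] J\o rgensen, B. (1982). \emph{Statistical Properties of the Generalized Inverse Gaussian Distribution}. Springer.

\item[] Koudou, A. E. and Ley, C. (2013a). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. arXiv:1306.2776.

\item[] Koudou, A. E. and Ley, C. (2013b). Characterizations of GIG laws: a survey complemented with two new results. arXiv:1312.7142.

\item[] Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.}~{\bf 15}, 112--133.

\item[] Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}. 3rd ed. Springer.

\item[] Ley, C. and Neven, A. (2013). Efficient inference about the tail weight in multivariate Student $t$ distributions. arXiv:1305.4792.

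\item[] Michel, R. (1979). On the asymptotic efficiency of conditional tests for exponential families. \emph{Ann. Statist.}~{\bf 7}, 1256--1263.

\item[] Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume} (U. Grenander, ed.), 213--234. Wiley.

\item[] Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}~{\bf 1}, 187--195.

\end{enumerate}

\end{document}
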